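# Multivariate Medians with Combinatorial or Projective Invariance and High Breakdown Point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tukey's depth is combinatorial: it depends only on how hyperplanes divide the data and the query point. Donoho and Gasko showed that its deepest point has limiting breakdown point 1/3 at absolutely continuous centrosymmetric distributions. To approach 1/2 they used distances.

We show that distances are not needed. In each fixed dimension $d\ge2$ we construct a combinatorial depth, with convex contours, whose deepest point has limiting breakdown point 1/2 at every absolutely continuous distribution, symmetric or not. A trimmed mean with combinatorial weights has the same limit. If the distribution is also centrosymmetric, the new median coincides with Tukey's in large samples.

A variant has breakdown point exactly 1/2 at every dataset of $n\ge3d+3$ points in general position. It is affine equivariant. On datasets in which a majority of at least $d+2$ points is in general position, it also commutes with every projective map that keeps the convex hull finite.

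**AMS Subject Classification.** Primary 62F35. Secondary 62G05, 62H12, 52C40.

**Key Words and Phrases.** Halfspace depth. Order type. Breakdown point. Projective equivariance. Trimmed mean.

## 1. Introduction

Tukey (1975) measured the centrality of a point $x\in R^d$ in a dataset $X=\{X_1,\dots,X_n\}$ by

$$depth(x;X)=\min_{|u|=1}\#\{i:u^TX_i\ge u^Tx\}.$$

The centroid $T_*$ of the region of greatest depth is a multivariate median. Donoho and Gasko (1987, 1992) studied its breakdown point, the least fraction of added outliers that can carry it arbitrarily far. They showed that this is at least $1/(d+1)$ for data in general position, and that it tends to 1/3 for samples from an absolutely continuous centrosymmetric distribution. Depth-trimmed means also stop at 1/3. For the affine equivariant Stahel–Donoho estimator, which uses standardized distances, they give the value $(n-2d+1)/(2n-2d+1)$ in general position.

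That gain comes with a loss of invariance. Define the *pattern* of a list of points $z_1,z_2,\dots$ to be the set of sign vectors $(\operatorname{sign}f(z_i))_i$ of all affine functions $f$. Call a quantity *combinatorial* if it depends only on the pattern. On the line, the pattern amounts to the ranks, up to reversal. Tukey's depth is a combinatorial function of $(x,X)$. It is therefore unchanged by any nonsingular *projective map*

$$g(z)=\frac{Az+b}{c^Tz+e}\tag{1.1}$$

that is *admissible*, meaning that the denominator is positive at the points concerned. Standardized distances have neither property.

This paper shows that, for every $d\ge2$, each of these stronger kinds of invariance is compatible with breakdown point 1/2.

* **Combinatorial invariance (Propositions 3.1–3.3).** There is a combinatorial depth whose median has breakdown point tending to 1/2 almost surely under sampling from any absolutely continuous distribution. At each contamination level below 1/2 its bias stays bounded as $n$ grows. The same holds for a trimmed mean with combinatorial weights. The new median's breakdown point is at least that of $T_*$ at every dataset. At absolutely continuous centrosymmetric distributions the two medians eventually coincide.

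* **Projective equivariance (Proposition 3.5).** There is an affine equivariant median with breakdown point exactly 1/2 at every dataset of $n\ge3d+3$ points in general position. It commutes with admissible projective maps whenever a majority of the data, numbering at least $d+2$, is in general position.

The first result raises the constant in Propositions 3.2 and 3.3 of Donoho and Gasko (1987) from 1/3 to 1/2 and removes their symmetry hypothesis, using new estimators built from the same information. The second improves both the group and the value in their Proposition 3.5. No translation equivariant estimator can exceed 1/2 (Donoho, 1982).

The idea behind the first result is simple. A small cluster of observations cannot supply the *vertices* of a simplex around a distant point. It can supply the *faces*, because the hyperplanes that it spans extend through the whole space.

**Contents of Paper**

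Section 2 introduces cage depth and screened depth. Section 3 defines the estimators and states their breakdown properties. Section 4 describes two strengthenings that are impossible. Section 5 discusses related work and limitations. The proofs are collected in Section 6.

## 2. Depth and Cages

Throughout, $d\ge2$. A dataset is a finite list, with repetitions allowed, and estimators do not depend on its order. Sub-datasets are chosen by position in the list. *General position* means that no $d+1$ members lie on a hyperplane.

For a dataset $Z$ put $N=\#Z$ and $h=\lfloor N/2\rfloor+1$. A *half* of $Z$ is a sub-dataset of size $h$. For $A\subset Z$, let $\mu_A$ put mass $1/N$ at each member of $A$. Thus $\mu_Z$ is the empirical distribution. For a sequence of datasets, $Z^k\to P$ means that their empirical distributions converge weakly to $P$.

A *cage* for $x$ consists of points $p_0,\dots,p_d$ and hyperplanes $H_0,\dots,H_d$ such that

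1. $x$ is interior to the convex hull of $p_0,\dots,p_d$;
2. $H_i$ strictly separates $x$ from $\{p_j:j\ne i\}$, for each $i$.

We specify $H_i$ by $d$ affinely independent points $a_{i1},\dots,a_{id}$ on it. Put $q=d(d+1)$, and let $C_x\subset(R^d)^q\times(R^d)^{d+1}$ be the set of tuples $(a,p)$ giving a cage for $x$. For finite measures $\nu,\mu$ write

$$\Psi(x;\nu,\mu)=(\nu^q\times\mu^{d+1})(C_x).$$

The *cage depth* counts the cages whose hyperplanes are spanned by the least favorable half:

$$D(x;Z)=\min_{\#A=h}\Psi(x;\mu_A,\mu_Z).\tag{2.1}$$

Let $\bar D(Z)$ be the average of the numbers $D(Z_i;Z)$. The *core* of $Z$ is

$$K(Z)=\operatorname{conv}\{Z_i:D(Z_i;Z)\ge\bar D(Z)/2\}.\tag{2.2}$$

The *screened depth* of $x$ is $depth(x;Z)$ if $x\in K(Z)$, and zero otherwise. When $\bar D(Z)=0$, the core is the whole convex hull and screening has no effect.

**Lemma 2.1.** *Cage depth and screened depth are combinatorial functions of $(x,Z)$, and are invariant under admissible projective maps. The sets where screened depth is at least $k$, for $k\ge1$, are nested convex polytopes, possibly empty.*

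A minority cannot give cage depth to a remote point. For $a\in(R^d)^q$, let $\rho(a)$ be the largest norm of a point that is the sole intersection of $d$ of the hyperplanes $H_i$. Set $\rho(a)=0$ if there is no such point or if some $H_i$ is undefined.

**Lemma 2.2.** *If $\Gamma\subset Z$ and $\#\Gamma>N/2$, then*

$$D(x;Z)\le\mu_\Gamma^q\{a:\rho(a)\ge|x|\}.$$

In the other direction, any set of positive volume can supply the hyperplanes of a cage, wherever that set lies.

**Lemma 2.3.** *Let $B$ and $W$ be closed sets of positive Lebesgue measure, and let $x$ be a density point of $W$. There is $(a,p)\in C_x$ with every $a_{ik}$ in $B$ and every $p_j$ in $W$.*

Call $Z$ an *$\varepsilon$-corruption* of $X$ if $N\ge\#X$ and $Z$ contains a sub-dataset $\Gamma$ of $X$ with $\#\Gamma\ge(1-\varepsilon)N$. This covers both adding outliers and substituting them.

**Proposition 2.4.** *Let $P$ be absolutely continuous, $X^k\to P$, and $\varepsilon<1/2$. If $Z^k$ is any $\varepsilon$-corruption of $X^k$, then $\liminf\bar D(Z^k)>0$.*

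Cage depth has a population version,

$$D(x;P)=\inf\{\Psi(x;\nu,P):\ \nu\le P,\ \nu(R^d)=1/2\}.$$

**Lemma 2.5.** *If $P$ is absolutely continuous, then $D(\cdot\,;P)$ is continuous and vanishes at infinity. If also $Z^k\to P$, then $D(\cdot\,;Z^k)\to D(\cdot\,;P)$ uniformly.*

## 3. Breakdown properties of $T_S$, $T_C$, and $T_\Pi$

Let $M(Z)$ be the polytope on which screened depth is greatest. It is contained in $K(Z)$. The *screened median* $T_S(Z)$ is its centroid, taken within its affine hull. As with $T_*$, the depth is combinatorial and the final averaging is affine.

The *cage-trimmed mean* is

$$T_C(Z)=\frac{\sum w_iZ_i}{\sum w_i},\qquad w_i=\big(D(Z_i;Z)-\bar D(Z)/2\big)_+,$$

with equal weights used when $\bar D(Z)=0$. Its weights are combinatorial. Both estimators are affine equivariant and lie in $K(Z)$.

As in Donoho and Gasko (1987), the breakdown point at a dataset $X$ of size $n$ is

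$$\varepsilon^*(T,X)=\min\Big\{\frac m{n+m}:\ \sup_{\#Y=m}|T(X\cup Y)|=\infty\Big\}.$$

The replacement breakdown point $\varepsilon^*_r(T,X)$ is the least $m/n$ such that $T$ is unbounded when $m$ members of $X$ are replaced. Every translation equivariant estimator satisfies

$$\varepsilon^*\le1/2,\qquad \varepsilon_r^*\le\lfloor(n+1)/2\rfloor/n\tag{3.1}$$

(Donoho, 1982; Lopuhaä and Rousseeuw, 1991). Here is the first main result.

**Proposition 3.1.** *Let $P$ be absolutely continuous on $R^d$, $d\ge2$.*

*(a) For each $\varepsilon<1/2$ there are a weak neighborhood $\mathcal U$ of $P$ and a radius $r<\infty$ with the following property. If the empirical distribution of $X$ is in $\mathcal U$, then every $\varepsilon$-corruption $Z$ of $X$ has $\bar D(Z)>0$ and $K(Z)\subset\{|x|\le r\}$.*

*(b) If $X^{(n)}$ consists of the first $n$ terms of an i.i.d. sequence from $P$, then almost surely*

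$$\varepsilon^*(T_S,X^{(n)})\to1/2,\qquad\varepsilon^*(T_C,X^{(n)})\to1/2,$$

*and likewise for $\varepsilon_r^*$.*

Screening never lowers the breakdown point. In particular, $T_S$ inherits the bound $1/(d+1)$ in general position.

**Proposition 3.2.** *For every dataset $X$, $\varepsilon^*(T_S,X)\ge\varepsilon^*(T_*,X)$.*

Near a symmetric model, screening does not move the median.

**Proposition 3.3.** *Let $P$ be absolutely continuous and centrosymmetric about $x_0$. For every dataset $Z$ whose empirical distribution lies in a suitable weak neighborhood of $P$, we have $\bar D(Z)>0$, and $M(Z)$ is exactly the region of greatest Tukey depth. If $Z^k\to P$, then $T_S(Z^k)$ and $T_C(Z^k)$ tend to $x_0$.*

At such a $P$, then, $T_S=T_*$ almost surely for all large $n$, even under a sufficiently small fraction of contamination. Any limit law for $T_*$ there applies to $T_S$.

**The projective median**

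Two things remain to be supplied for a finite-sample result: a projectively equivariant choice of a point in $M(Z)$, and a safe rule when $\bar D(Z)=0$.

Write $\hat z=(1,z)\in R^{d+1}$. For $V=(V_0,V')$ with $V_0>0$, put $\pi(V)=V'/V_0$. A *frame* $F$ is a sub-dataset of $d+2$ points in general position. It satisfies a linear relation $\sum_{z\in F}c_z\hat z=0$, unique up to scale, with no zero coefficient. Choose the scale so that

$$Q_F=\sum_{z\in F}c_z^2\,\hat z\hat z^T$$

has determinant 1, and put $|v|_F=(v^TQ_F^{-1}v)^{1/2}$. For a dataset $S$ containing a frame, define

$$|v|_S=\max_{F\subset S}|v|_F,\qquad \kappa(S)=\max_{F,F'\subset S}\ \max_{v\ne0}\frac{|v|_F}{|v|_{F'}}.$$

Call $Z$ *regular* if $h\ge d+2$ and some half is in general position. For regular $Z$ define $U(Z)$ as follows.

1. Among halves in general position, let $S$ minimize $\kappa$.
2. Among halves in general position sharing at most $d+1$ members with $S$, let $S'$ minimize $\kappa$. If there is none, put $S'=S$.
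3. Let $s$ be the $h$-th smallest of the $N$ ratios $|\hat Z_i|_S/|\hat Z_i|_{S'}$, and put
$$\|v\|=\max(|v|_S,\ s|v|_{S'}),\qquad V=\sum_{i=1}^N\hat Z_i/\|\hat Z_i\|.$$
4. Put $U(Z)=\pi(V)$. In case of ties, first add the vectors $V$ from all possible pairs $(S,S')$.

It will turn out that one of the two norms is controlled by the good data. Merging them at a median ratio makes it unnecessary to know which.

**Lemma 3.4.** *On regular datasets, $U$ commutes with admissible projective maps. Let $X$ be in general position, and consider the datasets $Z$ containing a sub-dataset $\Gamma$ of $X$ with $\#\Gamma>N/2$ and $\#\Gamma\ge3d+3$. These are all regular, and $U$ is bounded on them by a constant depending only on $X$.*

The *projective median* is

$$T_\Pi(Z)=\begin{cases}\pi\big(\sum_y\hat y/|\hat y|_Z\big)&Z\text{ regular},\ \bar D(Z)>0,\\ U(Z)&Z\text{ regular},\ \bar D(Z)=0,\\ T_S(Z)&Z\text{ not regular},\end{cases}$$

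where $y$ runs over the vertices of $M(Z)$. Here is the second main result.

**Proposition 3.5.** *Let $d\ge2$.*

*(a) $T_\Pi$ is affine equivariant. For every regular $Z$ and every admissible projective $g$, $T_\Pi(gZ)=g(T_\Pi(Z))$.*

*(b) At every dataset $X$ of $n$ points in general position,*

$$\varepsilon^*(T_\Pi,X)=\frac12\quad\text{if }n\ge3d+3,\qquad \varepsilon_r^*(T_\Pi,X)=\frac{\lfloor(n+1)/2\rfloor}{n}\quad\text{if }n\ge6d+4.$$

*(c) In the setting of Proposition 3.1(a), $|T_\Pi(Z)|\le r$. In the neighborhood of Proposition 3.3, $T_\Pi(Z)$ is a point of greatest Tukey depth.*

Some restriction like regularity is needed in (a). If the vertices of a simplex are repeated equally often, affine equivariance forces the estimate to be their centroid. An admissible projective map can move the centroid while fixing every vertex.

## 4. Requirements which cannot be met

### 4.1. Combinatorial weights at every dataset

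The sampling hypothesis for $T_C$ cannot be replaced by general position, however the weights are chosen.

**Proposition 4.1.** *Let $T$ be a weighted mean whose weights are nonnegative, sum to one, and depend only on the pattern of the data. For every $n\ge d+1$ there is a dataset $X$ of $n$ points in general position with $\varepsilon^*(T,X)=1/(n+1)$.*

### 4.2. More than projective equivariance

Fix $N\ge2d+2$, and let $\Omega\subset(R^d)^N$ be the open set of regular lists of $N$ distinct points. Call a smooth vector field on $R^d$, with local flow $\phi_t$, a *symmetry* of $T$ if for each $Z\in\Omega$ we have $T(\phi_tZ)=\phi_t(T(Z))$ for all small $|t|$. The fields

$$v(z)=b+Az+(c^Tz)z\tag{4.1}$$

generate projective maps, so they are symmetries of $T_\Pi$. No estimator has a larger family.

**Proposition 4.2.** *For $d\ge2$, every symmetry of an affine equivariant estimator on $\Omega$ has the form (4.1).*

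## 5. Discussion

### 5.1. Other combinatorial medians

Chen and Tyler (2002) computed the maximum bias of $T_*$. Liu, Zuo and Wang (2016) determined its finite-sample breakdown point in general position. Liu, Luo and Zuo (2016) extended the limit 1/3 to halfspace symmetry. Simplicial depth, convex hull peeling depth and Tverberg depth are also combinatorial; Schnider (2021) gives an axiomatic study of such depths. We know of no earlier combinatorial depth whose median has been shown to have limiting breakdown point above 1/3 for $d\ge2$.

The value 1/3 arises because $m$ coincident outliers have depth $m$, while no other point is much deeper than $n/2$. Screening can assign such a cluster depth zero.

### 5.2. Earlier finite-sample values

For data in general position, the modified Stahel–Donoho estimators of Tyler (1994) and Gather and Hilker (1997) have $\varepsilon_r^*=\lfloor(n-d+1)/2\rfloor/n$. The best published value for an affine equivariant estimator that we know of is $\lfloor(n-d+2)/2\rfloor/n$, due to Zuo (2003). The higher value in Zuo (2004) requires the outliers to coincide, as Rousseeuw (2005) points out.

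Davies and Gather (2005) and Rousseeuw (2005) discuss whether affine equivariant estimators can attain (3.1). Proposition 3.5 attains it, in general position and for the stated sample sizes, under the stronger requirement of projective equivariance.

It follows that the bound $(n-d+1)/(2n-d+1)$, stated without proof at the end of Section 3 of Donoho and Gasko (1987), needs a further hypothesis. Rousseeuw (2005) proves the corresponding replacement bound under a condition that keeps the estimate away from the boundary of the convex hull. Thus $T_\Pi$ does not satisfy his condition.

### 5.3. Sources of the ideas

For lists spanning $R^d$, the pattern is equivalent to the order type of Goodman and Pollack (1983), up to reflection. Counting simplices around a point is due to Liu (1990). Counts of separating data hyperplanes appear in Oja and Paindaveine (2005). Optimizing over halves of the sample comes from Rousseeuw (1984). Treating location through a scatter matrix in $R^{d+1}$ follows Kent and Tyler (1991). The algebraic fact behind Proposition 4.2 goes back to Lie and Cartan.

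### 5.4. Limitations

Proposition 3.1 is for fixed $d$ and gives no rate of convergence. An observation has positive cage depth only if it is interior to the convex hull, so in high dimensions very large samples may be needed before screening acts. Direct evaluation of the estimators searches over all halves and takes time exponential in $N$.

## 6. Proofs

### 6.1. Notation and Background

**Weak limits.** Suppose that probability measures $P_k$ converge weakly to $P$, and that $\nu_k\le P_k$. By tightness, a subsequence of $\nu_k$ converges weakly to some $\nu\le P$, and the total masses converge. If $P$ is absolutely continuous and $\nu\ne0$, the support of $\nu$ has positive Lebesgue measure. Products of weakly convergent sequences converge weakly. If $Z^k\to P$ and $P$ has no atoms, then $\#Z^k\to\infty$.

**Determinants.** Write $[z_0,\dots,z_d]=\det(\hat z_0,\dots,\hat z_d)$. The first cage condition says that $[p_0,\dots,p_d]$ is nonzero and keeps its sign when any one $p_j$ is replaced by $x$. The second says that

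$$[x,a_{i1},\dots,a_{id}]\,[p_j,a_{i1},\dots,a_{id}]<0\qquad(j\ne i).$$

Hence $C=\{(x,a,p):(a,p)\in C_x\}$ is open, and its boundary lies in the zero sets of these determinants. For fixed $x$, each determinant is a nonzero polynomial in $(a,p)$.

**Tails.** The function $\rho$ is finite, and is continuous off a Lebesgue null set. If $P_k$ converges weakly to an absolutely continuous $P$, the laws of $\rho$ under $P_k^q$ therefore converge weakly. Consequently

$$P_k^q\{\rho\ge r_k\}\to0\quad\text{whenever }r_k\to\infty.\tag{6.1}$$

**Projective maps.** We may write (1.1) as

$$\widehat{g(z)}=G\hat z/\lambda(z),\qquad|\det G|=1,\tag{6.2}$$

where the denominator $\lambda(z)$ is the first coordinate of $G\hat z$. Affine functions of $z$ are linear functions of $\hat z$, so an admissible $g$ preserves patterns. It maps $\operatorname{conv}Z$ bijectively onto $\operatorname{conv}gZ$ and takes segments to segments.

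### 6.2. Proofs for Section 2

**Proof of Lemma 2.1.** Each of the following can be read from the pattern. Here $f$ ranges over affine functions.

* Points are affinely independent exactly when all sign vectors occur on them.
* For independent $p_0,\dots,p_d$, the first cage condition holds exactly when every $f$ that is nonnegative at all $p_j$, and positive at one, is positive at $x$.
* The second cage condition asks, for each $i$, for an $f$ that vanishes at $a_{i1},\dots,a_{id}$, is positive at $x$, and is negative at $p_j$ for $j\ne i$.
* We have $x\in\operatorname{conv}A$ exactly when no $f$ is nonnegative on $A$ and negative at $x$.
* Tukey depth is the minimum of $\#\{i:f(Z_i)\ge0\}$ subject to $f(x)\ge0$.

So both depths are combinatorial, and (6.2) gives their invariance. The set where Tukey depth is at least $k$ is the intersection of the hulls of all sub-datasets of size $N-k+1$. Its intersection with $K(Z)$ is a polytope, decreasing in $k$. ∎

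**Proof of Lemma 2.2.** Let $(a,p)\in C_x$, and consider the open cell containing $x$ in the arrangement $H_0,\dots,H_d$. The cell is convex. It misses the facet $\operatorname{conv}\{p_j:j\ne i\}$, which lies on the other side of $H_i$. As this holds for every $i$, the cell lies inside the simplex.

Its closure is thus a polytope, and each vertex is the sole intersection of $d$ of the $H_i$. Hence $|x|\le\rho(a)$. Now take a half $A\subset\Gamma$ in (2.1). ∎

**Proof of Lemma 2.3.** Take $x=0$. We first find hyperplanes through 0, and then move each of them slightly.

Let $B'$ be the set of density points of $B$. By polar coordinates,

$$\int_{|u|=1}\operatorname{vol}_{d-1}(B'\cap u^\perp)\,du=c_d\int_{B'}|y|^{-1}dy>0 .$$

So $\operatorname{vol}_{d-1}(B'\cap u^\perp)>0$ for a set of directions of positive measure. Choose such directions $u_0,\dots,u_d$ with any $d$ of them linearly independent. After multiplying them by nonzero scalars of either sign, we may suppose $\sum u_i=0$.

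Define $e_j$ by $u_i^Te_j=1$ for $i\ne j$. Then $u_j^Te_j=-d$. The matrix $(u_i^Te_j)$ has rank $d$ and zero row sums, so the $e_j$ span $R^d$ and sum to zero. The choice $p_j=e_j$ therefore satisfies

$$0\in\operatorname{int}\operatorname{conv}\{p_0,\dots,p_d\},\qquad u_i^Tp_j>0\quad(i\ne j).\tag{6.3}$$

These conditions are open, and are unchanged when each $p_j$ is multiplied by its own positive scalar. So they hold whenever each $p_j$ lies in a certain open cone around $e_j$. Since 0 is a density point of $W$, each cone meets $W$. Fix $p_j\in W$ satisfying (6.3).

Now fix $i$, and choose affinely independent $b_1,\dots,b_d\in B'\cap u_i^\perp$. Write $0=\sum\theta_kb_k$ with $\sum\theta_k=1$, numbering the points so that $\theta_1>0$. Let $\varphi$ be an affine function equal to 1 at $b_1$ and to 0 at $b_2,\dots,b_d$. Then $\varphi(0)=\theta_1$.

As $b_1$ is a density point of $B$, there are points $b\in B$ arbitrarily near $b_1$ with $u_i^Tb>0$. For such $b$ put

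$$t=u_i^Tb/\varphi(b),\qquad f(y)=t\varphi(y)-u_i^Ty.$$

Then $f$ vanishes at $b,b_2,\dots,b_d$. For $b$ near $b_1$ these points are affinely independent, and $t$ is positive and as small as we please. Hence $f(0)=t\theta_1>0$, while (6.3) gives $f(p_j)<0$ for $j\ne i$. Take these $d$ points to span $H_i$. ∎

**Proof of Proposition 2.4.** Suppose that $\eta_k=\bar D(Z^k)\to0$ along a subsequence. We pass to further subsequences without changing notation. Let $\Gamma_k$ be the sub-dataset of $X^k$ contained in $Z^k$. Since $N=\#Z^k\ge\#X^k$, the measure $\mu_{\Gamma_k}$ is dominated by the empirical distribution of $X^k$.

At most $N/4$ members of $Z^k$ have cage depth above $4\eta_k$. So the members of $\Gamma_k$ with cage depth at most $4\eta_k$ form a sub-dataset $E_k$ of size at least $N/4$. We may suppose $\mu_{E_k}\to\mu$, where $0\ne\mu\le P$. Choose a density point $x$ of the support of $\mu$. It belongs to that support, so there are $x_k\in E_k$ with $x_k\to x$.

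Let $A_k$ attain the minimum defining $D(x_k;Z^k)$. Then

$$\#(A_k\cap\Gamma_k)\ge h-\varepsilon N\ge(1/2-\varepsilon)N.$$

We may therefore suppose $\mu_{A_k\cap\Gamma_k}\to\nu$, where $0\ne\nu\le P$.

Apply Lemma 2.3 with $B=\operatorname{supp}\nu$ and $W=\operatorname{supp}\mu$. It gives a tuple in $C_x$ that lies in the support of $\nu^q\times\mu^{d+1}$. Since $C$ is open, some open neighborhood $O$ of this tuple is contained in $C_{x_k}$ for all large $k$. By the portmanteau theorem,

$$\liminf D(x_k;Z^k)\ge\liminf\big(\mu_{A_k\cap\Gamma_k}^q\times\mu_{E_k}^{d+1}\big)(O)\ge(\nu^q\times\mu^{d+1})(O)>0.$$

This contradicts $D(x_k;Z^k)\le4\eta_k$. ∎

**Proof of Lemma 2.5.** Let $Z^k\to P$ and $x_k\to x$. Suppose that $A_k$ are halves with $\mu_{A_k}\to\nu$. Then $\nu\le P$ has mass 1/2, and the boundary of $C$ is null for $\delta_x\times\nu^q\times P^{d+1}$. Hence

$$\Psi(x_k;\mu_{A_k},\mu_{Z^k})\to\Psi(x;\nu,P).\tag{6.4}$$

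Applying this to convergent subsequences of minimizing halves gives $\liminf D(x_k;Z^k)\ge D(x;P)$.

Conversely, let $\nu\le P$ have mass 1/2. Take a finite partition of $R^d$ into $P$-continuity sets. From each cell $E$ with $P(E)>0$, select the proportion $\nu(E)/P(E)$ of the members of $Z^k$ in $E$, rounding down. Add or drop $o(N)$ members to obtain a half $A_k$. Then $\mu_{A_k}(E)\to\nu(E)$ for every cell. Refining the partition slowly enough with $k$ gives $\mu_{A_k}\to\nu$. By (6.4), $\limsup D(x_k;Z^k)\le D(x;P)$.

If instead $|x_k|\to\infty$, then $D(x_k;Z^k)\to0$ by Lemma 2.2 and (6.1). Give all the functions the value 0 at infinity. We have shown convergence along every convergent sequence of arguments in the compact space $R^d\cup\{\infty\}$. This implies that the limit is continuous and the convergence uniform. ∎

### 6.3. Proofs for Section 3

**Proof of Proposition 3.1.** Suppose (a) fails. Then there are $X^k\to P$ and $\varepsilon$-corruptions $Z^k$ such that, for each $k$, either $\bar D(Z^k)=0$ or some member $z_k$ of $Z^k$ has

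$$|z_k|>k,\qquad D(z_k;Z^k)\ge\bar D(Z^k)/2.$$

Let $P_k$ be the empirical distribution of $X^k$. In both cases, using Lemma 2.2 in the second,

$$\bar D(Z^k)\le2P_k^q\{\rho\ge k\}.$$

The right side tends to zero by (6.1), contrary to Proposition 2.4.

For (b), we have $X^{(n)}\to P$ almost surely. On this event, for each $\varepsilon<1/2$ and all large $n$, part (a) bounds $T_S$ and $T_C$ over all $\varepsilon$-corruptions of $X^{(n)}$. Both kinds of breakdown point are then at least $\varepsilon$. The upper limits follow from (3.1). ∎

**Proof of Proposition 3.2.** Let $\rho_X$ be the maximum of $\rho$ over the finitely many $q$-tuples from $X$. Suppose that more than $N/2$ members of $Z$ form a sub-dataset of $X$. By Lemma 2.2, $D(x;Z)=0$ for $|x|>\rho_X$. Therefore

$$\bar D(Z)>0\quad\Longrightarrow\quad K(Z)\subset\{|x|\le\rho_X\}.\tag{6.5}$$

Let $m/(n+m)<\varepsilon^*(T_*,X)$. By (3.1), $m<n$, so (6.5) applies to every $Z=X\cup Y$ with $\#Y=m$. If $\bar D(Z)>0$, then $|T_S(Z)|\le\rho_X$. Otherwise $T_S(Z)=T_*(Z)$, which is bounded over all such $Y$. ∎

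**Proof of Proposition 3.3.** Take $x_0=0$. The weak topology is metrizable, so it suffices to consider an arbitrary sequence $Z^k\to P$ and large $k$. By Lemma 2.5,

$$\bar D(Z^k)\to\delta=\int D(x;P)\,dP(x).$$

Proposition 2.4, with $\varepsilon=0$, gives $\delta>0$. The function $w(x)=(D(x;P)-\delta/2)_+$ is continuous, even and compactly supported, and $\int w\,dP\ge\delta/2$.

The weights of $T_C(Z^k)$ differ from the values of $w$ by $o(1)$ uniformly, and vanish outside a fixed ball. Hence $T_C(Z^k)\to\int xw\,dP/\int w\,dP=0$.

The symmetric set $\{w>0\}\cap\operatorname{supp}P$ has positive probability. It therefore contains linearly independent points $y_1,\dots,y_d$ and their negatives. Each of these $2d$ points is a limit of observations retained in (2.2). So $K(Z^k)$ contains a fixed ball about 0 for large $k$.

It remains to show that, for each $\eta>0$, all points of greatest Tukey depth eventually have norm less than $\eta$. If not, convexity of the contours gives, along a subsequence, points $x_k\to x$ with $|x_k|=\eta$ and $depth(x_k;Z^k)\ge depth(0;Z^k)$.

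Whenever unit vectors $u_k$ converge to $u$, we have $\mu_{Z^k}\{z:u_k^Tz\ge0\}\to P\{z:u^Tz\ge0\}=1/2$. By compactness of the sphere, $depth(0;Z^k)/N\to1/2$.

Choose $y\in\operatorname{supp}P$ off the line through 0 and $x$, and a vector $v$ with $v^Tx=2$ and $v^Ty=1/2$. The slab $\{0<v^Tz<1\}$ has positive probability, so

$$\limsup depth(x_k;Z^k)/N\le P\{z:v^Tz\ge1\}<1/2.$$

This is a contradiction. Thus the deepest Tukey region shrinks to 0. It eventually lies in $K(Z^k)$, and then equals $M(Z^k)$. ∎

**Proof of Lemma 3.4.** *Equivariance.* Under (6.2), general position is preserved, and the coefficients $c_z$ of a frame become $\lambda(z)c_z$. Hence

$$Q_{gF}=GQ_FG^T,\qquad |Gv|_{gF}=|v|_F.\tag{6.6}$$

So $\kappa$, the possible pairs $(S,S')$, the ratios in step 3, and $s$ are all unchanged. Each vector $\hat Z_i/\|\hat Z_i\|$ is multiplied by $G$, because the positive factor $\lambda(Z_i)$ cancels. Thus $V$ becomes $GV$, and $\pi(GV)=g(\pi(V))$.

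*One norm is controlled.* Let $Z$ and $\Gamma$ be as in the statement. As $N\ge3d+3$, we have $h\ge d+2$. As $\#\Gamma\ge h$, there is a half $S_0\subset\Gamma$. So $Z$ is regular.

Choose $L$, depending only on $X$, such that $|v|/L\le|v|_F\le L|v|$ for every frame $F\subset X$. Then $\kappa(S)\le\kappa(S_0)\le L^2$. We claim that one of $S,S'$, which we call $R$, satisfies

$$\kappa(R)\le L^2,\qquad\#(R\cap\Gamma)\ge d+2.\tag{6.7}$$

If $S$ does not, then $\#(S\cap\Gamma)\le d+1$, so $S_0$ is eligible in step 2. It follows that $\kappa(S')\le L^2$ and $\#(S\cap S')\le d+1$. Inclusion–exclusion for $\Gamma,S,S'$ gives

$$\#(S'\cap\Gamma)\ge\#\Gamma+(2h-N)-2(d+1)\ge d+2,$$

since $2h-N\ge1$. This proves the claim.

By (6.7), $R$ contains a frame of $X$. Comparing the other frames of $R$ with that one gives

$$|v|/L\le|v|_R\le L^3|v|.\tag{6.8}$$

*The merged norm.* At least $h$ of the ratios in step 3 are $\le s$, and at least $N-h+1$ are $\ge s$. Since $\#\Gamma\ge h>N/2$, both groups contain a member of $\Gamma$. Put $\sigma=1$ if $R=S$, and $\sigma=s$ otherwise. Then $\|v\|\ge\sigma|v|_R$ for all $v$, with equality at $v=\hat z$ for some $z\in\Gamma$. By (6.8),

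$$|V|\le\frac{NL}{\sigma},\qquad V_0\ge\frac1{\|\hat z\|}\ge\frac1{\sigma L^3|\hat z|}.$$

Since $N<2n$, where $n=\#X$, we obtain

$$|V|\le2nL^4\max_i|\hat X_i|\;V_0.$$

This inequality survives addition over tied pairs, and it bounds $\pi(V)$. ∎

**Proof of Proposition 3.5.** (a) Admissible maps preserve regularity and $\bar D$, so they preserve the three cases in the definition. In the first case, $g$ carries the vertices of $M(Z)$ to those of $M(gZ)$, by Lemma 2.1 and Section 6.1. By (6.6), each $\hat y/|\hat y|_Z$ is multiplied by $G$, which gives equivariance. The second case is Lemma 3.4. In the third, only affine equivariance is claimed, and $T_S$ has it.

(c) Whenever $\bar D(Z)>0$, the point $T_\Pi(Z)$ is a convex combination of the vertices of $M(Z)$. So it lies in $M(Z)\subset K(Z)$, and Propositions 3.1 and 3.3 apply.

(b) Suppose that $n\ge3d+3$ and at most $n-1$ points are added. Then $\Gamma=X$ satisfies the hypotheses of Lemma 3.4. Suppose instead that $n\ge6d+4$ and fewer than $\lfloor(n+1)/2\rfloor$ points are replaced. Then at least $\lfloor n/2\rfloor+1\ge3d+3$ points remain, and the hypotheses hold again.

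In either situation $Z$ is regular. If $\bar D(Z)>0$, then (6.5) bounds $T_\Pi(Z)$. If $\bar D(Z)=0$, Lemma 3.4 does. The matching upper bounds are (3.1). ∎

### 6.4. Proofs for Section 4

**Proof of Proposition 4.1.** Let $Z$ consist of $n+1$ points in general position on a sphere. Some member $Z_i$ has positive weight. The tangent hyperplane there gives an affine function $\lambda$ that vanishes at $Z_i$ and is positive at the other members. Let $g$ be a projective map with denominator $\lambda$, and let $X$ be the image of those other members. Then $X$ is in general position.

For a spanning list, the signs of the determinants $[z_0,\dots,z_d]$ determine the pattern (Björner et al., 1999, Chapter 3). So replacing $Z_i$ by a nearby point $z$ leaves the pattern unchanged. If $\lambda(z)>0$, then $g$ is admissible for the new list, and $X\cup\{g(z)\}$ has the same weights as $Z$. As $z\to Z_i$ we have $|g(z)|\to\infty$. The weighted mean is therefore unbounded. ∎

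**Proof of Proposition 4.2.** We use the orbit theorem of Sussmann (1973). It states that, for any family of smooth vector fields on a manifold, the set reachable from a point by composing their local flows is an immersed submanifold to which those fields are tangent.

Let vector fields on $R^d$ act on all $N+1$ components of $\Omega\times R^d$ at once. If $\phi_t$ is the flow of a symmetry, then $t\mapsto T(\phi_tZ)$ is an integral curve of that field as long as $\phi_tZ$ stays in $\Omega$. So the graph of $T$ is a union of orbits of the family of symmetries.

Let $\mathfrak g$ be the space of smooth fields on $R^d$ whose action is tangent to all these orbits. It contains every symmetry, including every affine field. It is closed under brackets and under smooth pointwise limits. It is also invariant under affine changes of coordinates, since these permute the orbits.

Suppose that $v\in\mathfrak g$ is not of the form (4.1). We claim that at some point $y$ its quadratic Taylor term is not of the form $(c^Tz)z$. Otherwise

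$$\partial_j\partial_kv^i=\delta_{ij}c_k+\delta_{ik}c_j$$

for smooth functions $c_k$. For $i\ne l$, symmetry of third derivatives then gives $\partial_lc_l=\partial_i\partial_l^2v^i=0$ and $\partial_ic_l=2\partial_lc_i$. Interchanging $i$ and $l$ in the last relation shows that all derivatives of $c$ vanish. Then $v$ has the form (4.1), a contradiction.

The quadratic term at $y$ belongs to $\mathfrak g$, because it equals

$$\lim_{t\to0}t^{-2}\big(v(y+tz)-v(y)-t\,v'(y)z\big).$$

Under $GL(d)$, the homogeneous quadratic fields split into two inequivalent irreducible subspaces: the fields $(c^Tz)z$ and the divergence-free fields (Fulton and Harris, 1991, Lecture 15). Hence $\mathfrak g$ contains all divergence-free quadratic fields. Among them are $z_2^2\partial_1$ and $\xi=z_2^2\partial_2-2z_1z_2\partial_1$, and

$$[\xi,z_2^k\partial_1]=(k+2)z_2^{k+1}\partial_1.$$

By induction and affine invariance, $\mathfrak g$ contains $f(u^Tz)\,b$ for every polynomial $f$ and all $u,b$ with $u^Tb=0$.

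Given finitely many distinct points, choose two independent vectors $u$, each giving them distinct projections. Polynomial interpolation shows that $\mathfrak g$ contains a field with any prescribed values at those points.

If $T(Z)$ were not a member of $Z$, the orbit of $(Z,T(Z))$ would therefore be open in $\Omega\times R^d$. A graph contains no nonempty open set. So $T(Z)=Z_{i(Z)}$ for every $Z\in\Omega$. The orbit preserves this coincidence and has dimension $Nd$, so the index $i(Z)$ is locally constant.

Finally, take $Z$ in general position, $i=i(Z)$, and $j\ne i$. Since $d\ge2$, we can exchange $Z_i$ and $Z_j$ continuously while keeping all points distinct. The other $N-2\ge h$ points stay fixed, so the path stays in $\Omega$. At its end the estimate is the original $Z_j$, although the list has only been reordered. This contradiction completes the proof. ∎
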